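\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O_P}

\title{A functional central limit theorem for Weibull-tailored\\ neural networks of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks allow the shape and scale of a Weibull lifetime to depend flexibly on covariates. For this model, Rives, Lopez and Bousquet stated a central limit theorem for the censored maximum likelihood estimator. It requires identifiable true weights, a nonsingular Fisher information and $o(n^{1/3})$ parameters. We remove these three requirements for wide softplus networks of depth $o(\sqrt{\log n})$. When the truth is a finite network and the depth is $o(\log\log n)$, the error of the fitted function, multiplied by $\sqrt n$, converges to the efficient Gaussian white noise, uniformly over test functions of H\"older smoothness $s>d/2$. This threshold is sharp. The widths have no upper bound and may depend on the data, and the estimator needs no penalty, bias correction or sample splitting. The result holds for every sufficiently large norm constraint outside a set of Hausdorff dimension zero, and a norm penalty removes that exceptional set. We also obtain efficiency for analytic regression functions that are not networks, and we recover the limit $\mathcal N(0,I(\theta_0)^{-1})$ from an arbitrarily overparametrized fit.
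\end{abstract}

\section{Introduction}

Committing the vehicles of a fleet to a mission calls for an estimate of their survival, together with a measure of its precision. When the records consist of right-censored durations $T$ and of covariates $X$ describing use and maintenance, a convenient model is the Weibull regression
\[
T\mid X\ \sim\ \mathcal W\big(\eta(X),\beta(X)\big).
\]
In the WTNN model of Rives, Lopez and Bousquet \cite{RLB}, the scale $\eta$ and the shape $\beta$ are the two heads of a multilayer perceptron, whose weight matrices have Frobenius norm at most $R$. Their main theoretical result \cite[Theorem 1]{RLB} states that the maximum likelihood estimator (MLE) satisfies
\begin{equation}\label{eq:old}
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N\big(0,I(\theta_0)^{-1}\big).
\end{equation}
It assumes that true weights $\theta_0$ exist and are identifiable, that the number of parameters is $p_n=o(n^{1/3})$, and that conditions designed to make $I(\theta_0)$ invertible hold.

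These hypotheses are hard to reconcile with a growing architecture. As soon as one layer is wider than necessary, the truth can be represented with a neuron whose outgoing weights vanish. The incoming weights of that neuron do not affect the likelihood, so identifiability is lost and the information is singular (see \cite{Ryn} for asymptotics under such a loss). A limit theorem for wide networks should therefore be stated for the fitted function.

The standard tool for this purpose is the local perturbation method of Shen \cite{Shen}. It requires the estimator to be almost optimal against perturbations $n^{-1/2}h$ in a prescribed direction $h$. Such perturbations generally leave a class of networks, and the requirement is usually secured by an additional assumption \cite{CLW,SJSL}. Yan, Chen and Yao \cite{YCY} identify it as an open problem for deep estimators. They resolve it for a penalized gradient flow in the neural tangent regime, where the network behaves like a linear model. Metzger \cite{Met} also obtains normality for neural M-estimators; as we recall it, that argument compares optimal values over networks of increasing size, an idea related to the one used below. Other approaches correct the fit with an influence function \cite{FLM,ML}, average it over subsamples \cite{GML}, or draw the inner weights at random \cite{BGG}. Uniform central limit theorems for an uncorrected MLE are known over convex classes, following Nickl \cite{Nickl}. We know of none for a deep network in which every layer is fitted.

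This article makes two contributions. The first is such a theorem, for the MLE over the norm-constrained parameter space of \cite{RLB}. It needs neither identifiable weights nor an invertible information matrix, and it puts no upper bound on $p_n$. The second consists of its consequences: efficient estimation of fleet survival, a version of \eqref{eq:old} for overparametrized fits, and the optimality of the smoothness threshold. In exchange, we specialize to softplus activations and to a smaller range of depths than \cite{RLB}.

The proof establishes the perturbation property in three steps. A polynomial of size $n^{-1/2}$ can be added to any network at a very small cost in norm. The enlarged network can then be compressed back to the prescribed widths, again at a very small cost. Finally, the maximal log-likelihood ratio is nondecreasing in $R$ and has a short range, so it is almost flat at most radii. The first step quantifies a construction of Mhaskar \cite{Mha}. The second builds on the selection of neurons by linear dependence used by Wang, Wang and Ziyin \cite{WWZ}. Their compression may multiply the norms by a diverging factor, whereas we must preserve them up to a vanishing error. The third is a statistical form of Struwe's monotonicity trick \cite{Str}.

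Section~\ref{sec:data} describes the data. Section~\ref{sec:model} presents the model and the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Notations and data}\label{sec:data}

\paragraph{Mission durations.}
We observe $N$ independent and identically distributed vehicles, each over a fixed number $J\ge1$ of missions, and we set $n=NJ$. The case $J=1$ is that of i.i.d.\ missions. Mission $j$ of a vehicle has covariates $X_j$, a duration $T_j$ and a censoring time $Y_j\in(0,\infty]$. Its record is
\[
O_j=(X_j,Z_j,\delta_j),\qquad Z_j=\min(T_j,Y_j),\qquad \delta_j=\mathbf 1_{\{T_j\le Y_j\}}.
\]
We write $P_n$ for the average over the $n$ missions, and $P$ for the law of a uniformly chosen mission of one vehicle.

\paragraph{Covariates.}
The covariates lie in $\mathcal X=[-1,1]^d$ and may depend on the earlier missions of the vehicle. Their law $P_X$ is arbitrary, which allows categorical and zero-inflated variables. We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|_\infty$ the supremum norm on $\mathcal X$, and by $\|\cdot\|_2$ the norm of $L^2(P_X)$. \emph{Analytic} means real analytic on a neighborhood of $\mathcal X$. The space of polynomial maps $\R^d\to\R^2$ of total degree at most $k$ is $\cP_k$, and $|h|_1$ is the sum of the absolute values of the coefficients of $h\in\cP_k$. The unit ball of the H\"older space $C^s(\mathcal X;\R^2)$ is $\cH^s$.

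\paragraph{Weibull parameters.}
Let $\sigma(y)=\log(1+e^y)$ be the softplus function, so that $\sigma'$ is the sigmoid. Fix $0<\beta_{\min}<\beta_{\max}$ and $\eta_{\min}>0$. An output $u\in\R^2$ determines
\[
\beta(u)=\beta_{\min}+(\beta_{\max}-\beta_{\min})\sigma'(u_1),\qquad \eta(u)=\eta_{\min}+\sigma(u_2),
\]
and the survival function $p(t|u)=\exp\{-(t/\eta(u))^{\beta(u)}\}$.

\begin{assumption}[Sampling and censoring]\label{a:data}
There are a continuous $f_0:\mathcal X\to\R^2$ and constants $y_0,\pi_0>0$ such that, conditionally on $(O_1,\dots,O_{j-1},X_j)$, the variables $T_j$ and $Y_j$ are independent, $T_j$ has survival function $p(\cdot|f_0(X_j))$, and $Y_j\ge y_0$ with probability at least $\pi_0$.
\end{assumption}

\section{Modeling and asymptotic properties}\label{sec:model}

\subsection{Likelihood and information}

The log-likelihood of one mission at the output $u$ is
\[
l(u)=\delta\Big\{\log\frac{\beta(u)}{\eta(u)}+(\beta(u)-1)\log\frac{Z}{\eta(u)}\Big\}-\Big(\frac Z{\eta(u)}\Big)^{\beta(u)}.
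\]
We abbreviate $l(f(X))$ to $l(f)$. Let $\dot l$ and $\ddot l$ be the gradient and Hessian in $u$, and let $\dot l_0,\ddot l_0$ be their values at $f_0(X)$. For $h,h':\mathcal X\to\R^2$, put
\[
I(x)=P[\dot l_0\dot l_0^\top\mid X=x],\qquad
\langle h,h'\rangle_I=\int h^\top I\,h'\,dP_X,\qquad
S_n(h)=\sqrt n\,P_n[h(X)^\top\dot l_0].
\]
The $2\times2$ matrix $I(x)$ is the information on the two Weibull outputs. Unlike the information on the weights, it is uniformly positive definite under Assumption~\ref{a:data} (Lemma~\ref{l:lik}).

\subsection{Networks of arbitrary width}

A network $\theta=(W_\ell,b_\ell)_{\ell\le L+1}$ with hidden widths $m_1,\dots,m_L$ computes
\[
H_0(x)=x,\qquad a_\ell=W_\ell H_{\ell-1}+b_\ell,\qquad H_\ell=\sigma(a_\ell),\qquad f_\theta=a_{L+1}\in\R^2 .
\]
Set $\|\theta\|_*=\max_\ell\max(\|W_\ell\|_F,|b_\ell|)$. Given a depth $L=L_n\ge1$ and widths $(m_\ell)$, the parameter space is
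\[
\Theta_n=\{\theta:\ \|\theta\|_*\le R\rho_n\},\qquad \rho_n\in\{1,2,4,8,\dots\}.
\]
The sequences $L_n$ and $\rho_n$ are deterministic. The choice $\rho_n=1$ gives the set of \cite[Assumption 2]{RLB}; a growing $\rho_n$ will serve for truths that are not networks. With $\log\ell_n(\theta)=nP_nl(f_\theta)$, we consider any estimator $\hat\theta_n\in\Theta_n$ such that
\begin{equation}\label{eq:mle}
\log\ell_n(\hat\theta_n)\ \ge\ \sup_{\theta\in\Theta_n}\log\ell_n(\theta)-o_P(1),
\end{equation}
and we write $\hat f_n=f_{\hat\theta_n}$. Complexity is measured by two quantities that do not involve the widths:
\[
\omega_n=(L_n+1)\log(2\rho_n),\qquad \kappa_n=\omega_n+\log\log n .
\]

\begin{assumption}[Growth of depth and radius]\label{a:growth}
$\omega_n=o(\sqrt{\log n})$.
\end{assumption}

Let $\cF_n(r)$ be the set of functions $f_\theta$ with $L_n$ hidden layers of \emph{any} finite widths, such that $\|W_\ell\|_F\le r$ for all $\ell$ and $|b_1|\le r$. The other biases are unrestricted. Placing two networks side by side shows that
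\begin{equation}\label{eq:sum}
\cF_n(r)+\cF_n(r')\subset\cF_n(r+r').
\end{equation}

\begin{assumption}[Approximation of the truth]\label{a:truth}
There is $R_0\ge1$ such that, for all large $n$, some $f_n^0\in\cF_n(R_0\rho_n)$ satisfies $\|f_n^0-f_0\|_\infty\le n^{-2}$.
\end{assumption}

\begin{proposition}[Admissible truths]\label{p:truth}
Assumption~\ref{a:truth} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $f_0$ is a fixed finite network with at most $L_n$ hidden layers for large $n$, and $\rho_n=1$;
\item[(b)] $f_0$ is analytic, and $\rho_n\ge(\log n)^{d+4}$.
\end{enumerate}
\end{proposition}

Case (a) is the setting of \eqref{eq:old}. In case (b), no true weights need exist. The next two deterministic results give an estimator room to move inside $\Theta_n$.

\begin{proposition}[Norm-preserving compression]\label{p:comp}
Under Assumption~\ref{a:growth}, for each $A\ge1$ there is $A_0$ such that the following holds for large $n$. Let $r\le A\rho_n$, let $f\in\cF_n(r)$ satisfy $\|f\|_\infty\le e^{A\kappa_n}$, and let $\min_\ell m_\ell\ge e^{A_0\kappa_n}$. Then some $\theta$ with widths $(m_\ell)$ satisfies
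\[
\|\theta\|_*\le r+e^{-A\kappa_n},\qquad \|f_\theta-f\|_\infty\le n^{-2}.
\]
\end{proposition}

\begin{proposition}[Cost of small polynomials]\label{p:poly}
Under Assumption~\ref{a:growth}, let $A\ge1$ and $k_n\kappa_n=o(\log n)$. For large $n$, every $h\in\cP_{k_n}$ with $|h|_1\le n^{-1/4}$ is within uniform distance $n^{-2}$ of an element of $\cF_n(e^{-A\kappa_n})$.
\end{proposition}

\subsection{Limit distribution and architectural consequences}

Define the remainder
\[
\Delta_n(h)=\sqrt n\,\langle\hat f_n-f_0,h\rangle_I-S_n(h).
\]

\begin{theorem}[Functional CLT for the MLE]\label{t:main}
Under Assumptions~\ref{a:data} to \ref{a:truth}, there is a set $\mathcal E$ of Hausdorff dimension zero, not depending on the widths, such that each $R\in(R_0,\infty)\setminus\mathcal E$ admits a constant $A_0$ with the following property. Let the widths, which may depend on the data, satisfy
\begin{equation}\label{eq:width}
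\min_\ell m_\ell\ge e^{A_0\kappa_n},
\end{equation}
and let $\hat\theta_n$ satisfy \eqref{eq:mle}.
\begin{enumerate}
\item[(a)] For every analytic $h$, we have $\Delta_n(h)=o_P(1)$. In particular,
\[
\sqrt n\,\langle\hat f_n-f_0,h\rangle_I\xrightarrow{d}\mathcal N(0,\|h\|_I^2).
\]
\item[(b)] If $\omega_n=o(\log\log n)$ and $s>d/2$, then $\sup_{h\in\cH^s}|\Delta_n(h)|=o_P(1)$ and
\[
\sqrt n\,\langle\hat f_n-f_0,\cdot\,\rangle_I\xrightarrow{d}\mathbb G\quad\text{in }\ell^\infty(\cH^s),
\]
where $\mathbb G$ is a tight centered Gaussian process with covariance $\langle h,h'\rangle_I$. If only $\omega_n=O(\log\log n)$, the same holds for all sufficiently large $s$.
\end{enumerate}
\end{theorem}

The log-likelihood ratio of $f_0+h/\sqrt n$ to $f_0$ is $S_n(h)-\frac12\|h\|_I^2+o_P(1)$. These limits are therefore the efficient ones in the sense of the convolution theorem \cite[Chapter 3.11]{VW}. Since $\mathcal E$ is Lebesgue null, a radius drawn once from any density on $(R_0,\infty)$ is almost surely admissible.

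For fixed depth and $\rho_n=1$, condition \eqref{eq:width} only asks the widths to exceed a power of $\log n$. They may be far larger than $n$, and no pyramidal profile is needed. The pyramids of \cite[Proposition 5]{RLB} have widths $n^{1/6-o(1)}$ and depth $\lceil(\log n)^\tau\rceil$, so part (a) covers them when $\tau<1/2$.

The parametric limit \eqref{eq:old} can be recovered by projecting the wide fit onto the true architecture. Regularity is then required of that architecture alone. Define the empirical seminorm $\|v\|_n^2=P_n[\{v(X)^\top\dot l(\hat f_n)\}^2]$.

\begin{corollary}[CLT for the weights]\label{c:weights}
In the setting of Theorem~\ref{t:main}, let $f_0=f_{\theta_0}$, where $\theta_0$ is interior to a compact set $\Theta^0$ of parameters of a fixed architecture. Suppose that $\|f_\theta-f_0\|_2>0$ on $\Theta^0\setminus\{\theta_0\}$, and that the unit Fisher information $I(\theta_0)$ of this architecture is invertible. Then any minimizer $\tilde\theta_n$ of $\|f_\theta-\hat f_n\|_n$ over $\Theta^0$ satisfies
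\[
\sqrt n(\tilde\theta_n-\theta_0)\xrightarrow{d}\mathcal N\big(0,I(\theta_0)^{-1}\big).
\]
\end{corollary}

\begin{corollary}[Fleet survival]\label{c:surv}
In the setting of Theorem~\ref{t:main}, fix $t>0$, and set $\bar p=P[p(t|f_0(X))]$ and $h_t(x)=I(x)^{-1}\nabla_up(t|f_0(x))$. Suppose that $h_t$ is analytic, or of class $C^s$ for an $s$ allowed in part (b). Then
\[
\sqrt n\big\{P_n[p(t|\hat f_n(X))]-\bar p\big\}=\sqrt n\,P_n\big[p(t|f_0(X))-\bar p+h_t(X)^\top\dot l_0\big]+o_P(1).
\]
For $J=1$ and unrestricted $P_X$, this influence function is the efficient one. The map $h_t$ is analytic whenever $f_0$ is analytic and, under $P$, the censoring time is bounded and independent of $X$.
\end{corollary}

Neither the use of test functions nor the threshold $d/2$ can be avoided.

\begin{proposition}[Sharpness]\label{p:sharp}
In the setting of Theorem~\ref{t:main}, let $\omega_n=o(\log\log n)$, and suppose that $P_X$ dominates a positive multiple of Lebesgue measure on some open cube. Then
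\[
n\|\hat f_n-f_0\|_2^2=(\log n)^{d+o_P(1)},
\]
so $\hat f_n$ is not $\sqrt n$-consistent in $L^2(P_X)$. Moreover, the weak convergence in part (b) fails for every $0<s\le d/2$.
\end{proposition}

\subsection{Learning with a norm penalty}

A penalty keeps the estimator away from the boundary of $\Theta_n$, and the exceptional radii then disappear.

\begin{proposition}[Every radius]\label{p:pen}
Under Assumptions~\ref{a:data} to \ref{a:truth}, take any $R>R_0$ and set
\[
\lambda_n=(2R\rho_n)^{(d+4)(L_n+1)}(\log n)^d\log\log n .
\]
Let $\hat\theta_n$ minimize $-\log\ell_n(\theta)+\lambda_n\|\theta\|_*/\rho_n$ over $\Theta_n$, up to $o_P(1)$. If \eqref{eq:width} holds with $A_0$ large enough, then conclusions (a) and (b) of Theorem~\ref{t:main} hold, as do Corollaries~\ref{c:weights} and \ref{c:surv}.
\end{proposition}

\section{Discussion}\label{sec:disc}

For the networks studied here, the number of parameters places no limit on efficient estimation. The relevant design choices are the depth and the norm constraint. The weights may remain unidentified while smooth summaries of the fitted survival model have their classical limit laws.

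Theorem~\ref{t:main} does not cover every configuration allowed in \cite{RLB}. It uses the analyticity of softplus, whereas \cite{RLB} allows $C^2$ activations. It requires depth $o(\sqrt{\log n})$, whereas \cite{RLB} allows $o(n^{2/3})$ and recommends the borderline value $\tau=1/2$. It concerns the norm-constrained set $\Theta_n$, without the sign constraints and the mask of the monotone WTNN architecture. Its truths are also smoother than those treated in \cite{FLM,GML,YCY}. Finally, \eqref{eq:mle} presupposes near-global optimization, and the powers of $\log n$ grow with $d$, so the result gives no finite-sample guarantee for many covariates.

Two questions seem natural. We do not know whether $\mathcal E$ can be taken empty for the unpenalized MLE. Nor do we know whether efficiency persists beyond depth $\sqrt{\log n}$, where our bound on the cost of carrying a perturbation through all layers ceases to be negligible.

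\appendix
\section{Proofs}

Throughout, $n$ is large, $L=L_n$ and $\kappa=\kappa_n$. For a fixed integer $\bar R\ge2$, put
\[
\bar r=\bar R\rho_n,\quad B=\sqrt d\,\bar r^{\,L+1},\quad K=\lceil10B\log n\rceil,\quad D=(K+1)^d,\quad U_n=2B+\|f_0\|_\infty+2 .
\]
All these quantities are $e^{O(\kappa)}=n^{o(1)}$. Let $\cV$ be the $D$-dimensional space of real polynomials of degree at most $K$ in each variable. The constants $c,C>0$ may depend on $\bar R$ and on the model, but not on $n$ or on the widths. The notation $\tO(n^a)$ means $O_P(n^{a+\epsilon})$ for every $\epsilon>0$. ``With high probability'' means with probability tending to one.

\subsection{Constructions with networks}

We first record how to \emph{deepen} a network. Since $\sigma(y)-\sigma(-y)=y$, the matrix $\Pi=(\mathrm{Id}_2,-\mathrm{Id}_2)$ satisfies $\Pi\sigma(\Pi^\top y)=y$ on $\R^2$. Take a network with $L'<L$ hidden layers and output layer $(W,b)$, and let $t>0$. Replace $(W,b)$ by $t^{L'-L}\Pi^\top(W,b)$. Then append $L-L'-1$ matrices $t\Pi^\top\Pi$ and the output matrix $t\Pi$, all without biases. The function is unchanged, and each appended matrix has Frobenius norm at most $3t$.

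\begin{proof}[Proof of Proposition~\ref{p:truth}]
Part (a) follows by deepening with $t=1$.

For (b), multiply $f_0$ by a cutoff of Gevrey order $2$ which equals one on $\mathcal X$ and is supported in $(-\pi,\pi)^d$ and in the domain of analyticity. The $2\pi$-periodic extension has Fourier coefficients $O(e^{-c|\xi|^{1/2}})$. Up to a uniform error $n^{-3}$, $f_0$ is thus a combination of $O((\log n)^{2d})$ functions $\cos(\xi\cdot x+\phi)$ with $|\xi|\le C(\log n)^2$ and $|\phi|\le\pi$. The coefficients have bounded total size.

The function $\psi(y)=\sigma(y+1)-2\sigma(y)+\sigma(y-1)$ is the convolution of the logistic and triangular densities. Hence $\psi(y)\le Ce^{-|y|}$, and its Fourier transform is
\[
\hat\psi(v)=\Big(\frac{\sin(v/2)}{v/2}\Big)^2\frac{\pi v}{\sinh\pi v}.
\]
With $t=1/\log n$, Poisson summation gives
\[
t\sum_{j\in\mathbb Z}\psi(y-jt)e^{ijt}=\sum_{k\in\mathbb Z}\hat\psi(1+2\pi k/t)\,e^{i(1+2\pi k/t)y}=\hat\psi(1)e^{iy}+O(n^{-3}).
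\]
For $|y|\le C(\log n)^2$, the left side can be cut to $|j|=O((\log n)^3)$ at a further cost $O(n^{-3})$. Taking real parts, we obtain a network with one hidden layer and error $O(n^{-3})$. It has $O((\log n)^{2d+3})$ neurons and parameters of size $O((\log n)^2)$. Its norm is therefore $O((\log n)^{d+7/2})=o(\rho_n)$, and we deepen it as in (a).
\end{proof}

\begin{lemma}\label{l:anal}
Suppose that $\|W_\ell\|_F\le\bar r$ for all $\ell$, with arbitrary widths and biases. Each of the maps $H_\ell-H_\ell(0)$ and $a_\ell-a_\ell(0)$ is bounded by $B$ on $\mathcal X$, and is within uniform distance $n^{-4}$ of a map with coordinates in $\cV$.
\end{lemma}

\begin{proof}
On the strip $|\operatorname{Im}y|<\pi/2$, the function $\sigma$ is holomorphic and $|\sigma'(y)|=|1+e^{-y}|^{-1}\le1$. It is therefore $1$-Lipschitz there, and $|\operatorname{Im}\sigma(y)|\le|\operatorname{Im}y|$. By induction over the layers, the maps in the statement are holomorphic near $\{x\in\mathbb C^d:|\operatorname{Im}x|\le\bar r^{-L-1}\}$, and on this set their norm is at most $\bar r^{\,\ell}|x|$.

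This set contains the product of $d$ Bernstein ellipses of parameter $1+1/B$, on which the norm is at most $2B$. By Cauchy's formula, the Chebyshev coefficient of multi-index $\alpha$ has norm at most $2^{d+1}B(1+1/B)^{-\alpha_1-\dots-\alpha_d}$. Truncation at degree $K$ in each variable costs at most $CB^{d+1}e^{-K/(2B)}\le n^{-4}$.
\end{proof}

\begin{lemma}\label{l:quad}
Let $0<w\le s$, and let $k\in[2,K]$ be even. There are signed measures $\mu_w$ and $\nu$ on $[-s,s]$, with at most $K+2$ atoms and total variations $|\mu_w|\le K^4w^2/s^2$ and $|\nu|\le(2K^2/s)^k$, such that for all real $c$ and $|y|\le1/(2s)$,
\begin{align}
\Big|\sigma(c+wy)-\sigma(c)-\sigma'(c)wy-\int\{\sigma(c+vy)-\sigma(c)\}\,\mu_w(dv)\Big|&\le2K^4\frac ws\,n^{-6},\label{eq:q1}\\
\Big|y^k-\int\{\sigma(vy)-\sigma(0)\}\,\nu(dv)\Big|&\le|\nu|\,n^{-6}.\label{eq:q2}
\end{align}
\end{lemma}

\begin{proof}
Consider polynomials $Q$ of degree at most $K$, with the supremum norm on $[-s,s]$. Markov's inequality gives $\|Q^{(j)}\|\le(K^2/s)^j\|Q\|$. Since $\sigma'(y)=\{1+\tanh(y/2)\}/2$ and the odd derivatives of $\tanh$ at zero are nonzero integers, $|\sigma^{(k)}(0)|\ge2^{-k}$. The functionals
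\[
Q\mapsto Q(w)-Q(0)-wQ'(0),\qquad Q\mapsto Q^{(k)}(0)/\sigma^{(k)}(0)
\]
thus have norms at most $K^4w^2/s^2$ and $(2K^2/s)^k$. The Hahn--Banach and Carath\'eodory theorems represent them by measures $\mu_w$ and $\nu$ as stated.

Apply these representations to the Taylor polynomial of degree $K$ of $v\mapsto\sigma(c+vy)-\sigma(c)$. By Cauchy's estimate on the unit circle, the Taylor coefficients of $\sigma(c+\cdot)-\sigma(c)$ are at most one in modulus. The remainder on $[-s,s]$ is therefore at most $2|vy|^{K+1}\le(|v|/s)2^{-K}\le(|v|/s)n^{-6}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:comp}]
Take $\bar R\ge A+1$, and put $s=e^{-a\kappa}$ and $t=s^3$, where $a$ is a large constant. In particular $B\le1/(2s)$. We rebuild the hidden layers in the order $\ell=1,\dots,L$. All weight norms will stay below $\bar r$, so Lemma~\ref{l:anal} applies at every stage.

At stage $\ell$, let $u=H_{\ell-1}(x)-H_{\ell-1}(0)$. Let $w_j$ be the rows of $W_\ell$, let $v_j$ be the columns of $W_{\ell+1}$, and call $c_j=a_{\ell,j}(0)$ the \emph{offsets}. Then
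\begin{equation}\label{eq:layer}
a_{\ell+1}(x)-a_{\ell+1}(0)=\sum_jv_j\{\sigma(c_j+w_j\cdot u)-\sigma(c_j)\}.
\end{equation}
We replace this sum by a shorter one of the same form. The biases are then chosen to produce the new offsets and to keep $a_{\ell+1}(0)$ unchanged. Only $b_1$, which is the vector of offsets of the first layer, needs to be controlled for now.

Call $j$ \emph{light} if $|w_j|\le t$ and, when $\ell=1$, also $|c_j|\le t$. There are at most $2\bar r^2/t^2$ other neurons, and we keep them. Let $W$ and $V$ collect the light rows and columns, and let $\Sigma=\operatorname{diag}(\sigma'(c_j))$ over the light indices. Apply \eqref{eq:q1} to each light neuron with $w_j\ne0$, taking $w=|w_j|$ and $y=w_j\cdot u/|w_j|$. Since $\sum_j|v_j||w_j|\le\bar r^2$, the light part of \eqref{eq:layer} equals, up to $n^{-6+o(1)}$,
\begin{equation}\label{eq:light}
V\Sigma Wu+\sum_iv_i'\{\sigma(c_i'+w_i'\cdot u)-\sigma(c_i')\}.
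\end{equation}
Here the sum is finite, $|w_i'|\le s$, each $c_i'$ is a light offset, and
\[
\sum_i|v_i'|\le K^4s^{-2}\sum_{j\ \mathrm{light}}|v_j||w_j|^2\le\bar r^2K^4s .
\]

\emph{The nonlinear part of \eqref{eq:light}.}
By Lemma~\ref{l:anal}, each function in braces is within $n^{-4}$ of some $Q_i\in\cV$. Among the $Q_i$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each $Q_i$ is a combination of this basis with coefficients in $[-1,1]$. The sum can therefore be replaced, with error $n^{-4+o(1)}$, by a sum over at most $D$ of its neurons, each with outgoing norm at most $\bar r^2K^4s$.

\emph{The linear part, for $\ell=1$.}
Let the columns of $\Omega$ be an orthonormal basis of the range of $W$. Use two blocks of neurons with zero offsets, incoming matrices $\pm\Omega^\top W/\sqrt2$ and outgoing matrices $\pm\sqrt2\,V\Sigma\Omega$. These at most $2d$ neurons reproduce $V\Sigma Wu$ exactly. Their incoming Frobenius norm is $\|W\|_F$. Since $\sigma'(c_j)\le1/2+t/4$, their outgoing Frobenius norm is at most $(1+t/2)\|V\|_F$.

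\emph{The linear part, for $\ell\ge2$.}
By Lemma~\ref{l:anal}, $Wu$ stays within $\bar rn^{-4}$ of a subspace of dimension at most $D$. Let the columns of $\Omega$ be an orthonormal basis of it. Use the incoming matrix $\Omega^\top W$, the outgoing matrix $V\Sigma\Omega$, and offsets equal to $c_*=B+6\log n$. The two Frobenius norms are at most $\|W\|_F$ and $\|V\|_F$. Since $0\le1-\sigma'(c_*+y)\le n^{-6}$ for $|y|\le B$, the error is $n^{-4+o(1)}$.

\emph{End of the stage.}
Truncate all offsets of the new layer to $[-c_*,c_*]$. By the same bound on $\sigma'$, and its mirror image at $-c_*$, this changes \eqref{eq:layer} by at most $\bar rBn^{-6}$. The layer now has at most $q=\lceil2\bar r^2/t^2\rceil+3D$ neurons. The norms of $W_\ell$, $W_{\ell+1}$ and $b_1$ have increased by at most $e^{C\kappa}s$, with $C$ independent of $a$.

Each matrix is modified in at most two stages. We can thus fix $a$ so that the total increase is at most $\frac12e^{-A\kappa}$. The later layers amplify errors by at most $\bar r^L$, so the final error is at most $L\bar r^Ln^{-4+o(1)}\le n^{-2}$. The value $f(0)$ is unchanged.

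\emph{The remaining biases.}
For $\ell\ge1$ we have $b_{\ell+1}=a_{\ell+1}(0)-W_{\ell+1}\sigma(a_\ell(0))$, so
\[
|b_{\ell+1}|\le C\bar r\sqrt q\,c_*+e^{A\kappa}=e^{O(\kappa)}.
\]
For $A_0$ large, $m_\ell\ge2q$. Fill layer $\ell$ with $m\ge m_\ell/2$ neurons having zero incoming weights and zero bias, hence output $\log2$. Give each of them the outgoing column $b_{\ell+1}/(m\log2)$, and set $b_{\ell+1}$ to zero. The function is unchanged, and $\|W_{\ell+1}\|_F$ grows by at most $|b_{\ell+1}|/(\sqrt m\log2)$. This is at most $\frac12e^{-A\kappa}$ for $A_0$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:poly}]
Put $\gamma=e^{-A\kappa}$ and choose an even $k$ with $k_n<k\le k_n+2$. With $x_0=1$, every monomial of degree at most $k$ is a product of $k$ coordinates. Polarization gives
\[
x_{i_1}\cdots x_{i_k}=\frac{k^k}{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\frac1k\sum_{j=1}^k\epsilon_jx_{i_j}\Big)^k .
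\]
Thus $h$ is a combination of $k$th powers of at most $(2k+1)^{d+1}$ affine forms, with coefficients of total size at most $e^k|h|_1$. The absolute coefficients of each form sum to at most one.

Let $q=(K+2)(2k+1)^{d+1}$ and apply \eqref{eq:q2} with $s=\gamma/\sqrt q$. This gives a network with one hidden layer of at most $q$ neurons, for which $\|W_1\|_F\le\gamma$ and $|b_1|\le\gamma$. Its output matrix has norm at most
\[
e^k|h|_1(2K^2/s)^k\le n^{-1/4}e^{O(k\kappa)}=n^{-1/4+o(1)},
\]
and its error is at most $n^{-2}$. If $L>1$, deepen it with $t=\gamma/3$. This multiplies the last bound by $e^{O(L\kappa)}$, which is $n^{o(1)}$ by Assumption~\ref{a:growth}. In either case the bound is below $\gamma$, since $\gamma=n^{-o(1)}$.
\end{proof}

\subsection{Control of the likelihood}

From now on, Assumptions~\ref{a:data} to \ref{a:truth} hold and $\bar R>R_0$. Put
\[
\Lambda_n(f)=nP_n[l(f)-l(f_0)],\qquad G=1+\delta|\log Z|+Z^{\beta_{\max}+1}.
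\]
Since $G\le1+|\log T|+T^{\beta_{\max}+1}$, each moment of $G$ is bounded conditionally on the past and on $X$.

\begin{lemma}\label{l:lik}
The derivatives of $l$ of orders $1$ to $3$ are bounded by $CG(1+|u|)$. The score $\dot l_0$ is centered given the past and $X$, and $P[\ddot l_0|X=x]=-I(x)$. Moreover,
\begin{equation}\label{eq:kl}
c\min(1,|u-f_0(x)|^2)\le P[l(f_0)-l(u)\mid X=x]\le C(1+|u|)|u-f_0(x)|^2 .
\end{equation}
In particular, the eigenvalues of $I(x)$ lie in a fixed compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Direct differentiation bounds the derivatives in $(\beta,\eta)$ by $CG(1+|\log\eta|)$, and the links have bounded derivatives. This proves the first claim. The two score identities are those of the censored Weibull family, conditionally on the past, $X$ and $Y$. They give the upper bound in \eqref{eq:kl} by Taylor's formula.

Let $\alpha_u$ and $\alpha_0$ be the hazards at $u$ and $f_0(x)$, and let $w=\log(\alpha_u/\alpha_0)$. The middle term of \eqref{eq:kl} equals
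\[
\int_0^\infty(e^{w}-1-w)(t)\,\alpha_0(t)\,P(Z\ge t|X=x)\,dt\ \ge\ c\int_{y_0/2}^{y_0}\min(1,w(t)^2)\,dt .
\]
Here $w(t)=(1,\log t)\cdot\{\Phi(u)-\Phi(f_0(x))\}$, with $\Phi=(\log\beta-\beta\log\eta,\beta)$. The last integral is thus at least $c\min(1,|\Phi(u)-\Phi(f_0(x))|^2)$. The lower bound follows because $\Phi$ is a diffeomorphism of $\R^2$ onto an open set and $f_0(\mathcal X)$ is compact. Letting $u\to f_0(x)$ gives the bounds on $I(x)$.
\end{proof}

Consequently, uniformly over functions bounded by $U_n+1$,
\begin{equation}\label{eq:lip}
\|f-f'\|_\infty\le2n^{-2}\quad\Longrightarrow\quad|\Lambda_n(f)-\Lambda_n(f')|\le CU_nn^{-1}P_nG=o_P(1).
\end{equation}
The next two lemmas use standard localization arguments, as in \cite{Kol}.

\begin{lemma}\label{l:max}
Let $U\ge1+\|f_0\|_\infty$. Suppose that $\varphi(u,O)$ vanishes at $u=f_0(X)$ and is $aG^2$-Lipschitz on $\{|u|\le U\}$. For any sample size $n'\le n$,
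\[
\E\sup_f\big|n'(P_{n'}-P)\varphi(f(X),O)\big|\le Ca\big(\epsilon\sqrt{n'D}+n^{-1}\big),
\]
where the supremum is over $f\in\cF_n(\bar r)$ with $\|f\|_\infty\le U$ and $\|f-f_0\|_2\le\epsilon$.
\end{lemma}

\begin{proof}
The class is separable in the supremum norm, so we may take it countable. Adjoin $f_0$ and symmetrize over vehicles. We use Maurer's inequality \cite{Mau}: if real functions $\psi_i$ and vector functions $\phi_i$ satisfy $\psi_i(f)-\psi_i(f')\le|\phi_i(f)-\phi_i(f')|$, then, for independent Rademacher signs,
\[
\E\sup_f\sum_i\varepsilon_i\psi_i(f)\le\sqrt2\,\E\sup_f\sum_{i,k}\varepsilon_{ik}\phi_i(f)_k .
\]
Take $\phi_i(f)=\sqrt J\,a\,\big(G_{ij}^2(f-f_0)(X_{ij})\big)_{j\le J}$. The expectation in the lemma is then at most
\[
Ca\,\E\sup_f\sum_{i,j}G_{ij}^2\,\varepsilon_{ij}\cdot(f-f_0)(X_{ij}),
\]
where the $\varepsilon_{ij}$ are independent and uniform on $\{\pm1\}^2$. By Lemma~\ref{l:anal} and Assumption~\ref{a:truth}, $f-f_0$ is uniformly within $2n^{-2}$ of some $v\in\cV^2$. Replacing it by $v$ costs $Ca/n$. Expand $v$ in a basis of $\cV^2$ (modulo null functions) that is orthonormal in $L^2(P_X)$. The Cauchy--Schwarz inequality bounds what remains by $Ca(\epsilon+2n^{-2})\sqrt{n'D}$.
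\end{proof}

\begin{lemma}\label{l:rate}
Let $1\le x_n=e^{O(\kappa)}$. With high probability, every $f\in\cF_n(\bar r)$ with $\Lambda_n(f)\ge-x_n$ satisfies $\|f\|_\infty\le U_n-1$. Uniformly over these $f$,
\[
\Lambda_n(f)\le O_P(B^4D),\qquad n\|f-f_0\|_2^2=O_P(B^6D+B^2x_n).
\]
\end{lemma}

\begin{proof}
Let $U\ge1+\|f_0\|_\infty$. If $\|f\|_\infty\le U$, then \eqref{eq:kl} gives $\E\Lambda_n(f)\le-2q(f)$, where $q(f)=cn\|f-f_0\|_2^2/U^2$. For $y\ge1$, split the class into $\{q\le y\}$ and the shells $\{4^{j-1}y<q\le4^jy\}$, $j\ge1$. Lemma~\ref{l:max}, with $a=CU$, and Markov's inequality give
\begin{equation}\label{eq:peel}
\Pp\big(\exists f\in\cF_n(\bar r):\ \|f\|_\infty\le U,\ \Lambda_n(f)\ge y-q(f)\big)\le\sum_{j\ge0}\frac{CU^22^j\sqrt{yD}}{4^jy}\le CU^2\sqrt{D/y}.
\end{equation}
Taking $U=U_n$ proves both rates, once the bound on $\|f\|_\infty$ is known.

To prove that bound, suppose first that the second coordinate of $f$ is at least $C_0\ge1$ throughout $\mathcal X$. Then $\eta\ge C_0$, so
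\[
l(f)\le\delta\{\log\beta_{\max}+(\beta_{\max}+1)|\log Z|-\beta_{\min}\log C_0\}.
\]
Since $P\delta>0$, the law of large numbers gives a constant $C_0$ for which, with high probability, all such $f$ have $\Lambda_n(f)\le-n$. By Lemma~\ref{l:anal}, we may therefore assume that the second coordinate is at most $C_0+2B$ everywhere.

Let $U'=C_0+2B+\|f_0\|_\infty+3\log n$. Define $f'\in\cF_n(\bar r)$ by changing the output bias so that each coordinate of $f(0)$ is truncated to $[-U',U']$. If a coordinate is changed, its old and new values lie beyond $\pm3\log n$, on the same side, throughout $\mathcal X$. For the second coordinate this side is the negative one. So $\beta$ and $\eta$ change by $O(n^{-3})$, and $\Lambda_n$ changes by $o_P(1)$, uniformly in $f$.

Now apply \eqref{eq:peel} with $U=3U'$ and $y=\sqrt n$. With high probability, all these $f'$ satisfy $\|f'-f_0\|_2<1$. Then $|f'-f_0|<1$ at some point, so $|f'(0)|\le\|f_0\|_\infty+1+B<U'$. Hence no truncation took place, and $\|f\|_\infty\le\|f_0\|_\infty+1+2B$.
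\end{proof}

For $R\in[R_0,\bar R]$, define the nondecreasing random function
\[
M_n(R)=\sup\{\Lambda_n(f):\ f\in\cF_n(R\rho_n),\ \|f\|_\infty\le U_n\}.
\]
It does not depend on the widths. By Assumption~\ref{a:truth} and \eqref{eq:lip}, $M_n(R_0)\ge-o_P(1)$.

\begin{lemma}[Flatness at most radii]\label{l:flat}
For every $R\in(R_0,\bar R)$ outside a set of Hausdorff dimension zero, there is $A\ge1$ such that
\[
M_n(R+e^{-A\kappa_n})-M_n(R-e^{-A\kappa_n})=o_P(1).
\]
\end{lemma}

\begin{proof}
\emph{Grouping the sample sizes.}
Say that $n$ has level $j$ if $\lfloor\kappa_n\rfloor=j$. At level $j$ we have $\log n\le e^{j+1}$, and $(L_n,\rho_n)$ takes at most $Cj^2$ values. Given $a\ge1$, we can therefore partition the sample sizes of level $j$ into at most $Cj^2e^{(a+1)j}$ groups with two properties. Within a group, $(L_n,\rho_n)$ is constant, and the ratio of any two sizes is at most $1+e^{-aj}$. Let $n'$ be the smallest member of the group of $n$. Then $M_n(R)$ and $M_{n'}(R)$ are suprema over the same class.

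By Lemma~\ref{l:rate}, there is $C_1$, independent of $a$, such that the following holds with high probability. Both $M_n$ and $M_{n'}$ take their values in $[-1,e^{C_1j}]$, and both are unchanged by the restriction $n\|f-f_0\|_2^2\le e^{C_1j}$. The process $\Lambda_n-\Lambda_{n'}$ has the law of $\Lambda_{n-n'}$, and $n-n'\le e^{-aj}n$. By \eqref{eq:kl} and Lemma~\ref{l:max}, the expected supremum of its absolute value over the restricted class is at most
\[
CU_n\Big(e^{(C_1-a)j}+\sqrt{De^{(C_1-a)j}}+n^{-1}\Big).
\]
Fix $a$ large enough for this to tend to zero. Then
\begin{equation}\label{eq:group}
\sup_{R\in[R_0,\bar R]}|M_n(R)-M_{n'}(R)|=o_P(1).
\end{equation}

\emph{Counting steep intervals.}
For each group, let $\mu(R)$ be the expectation of $M_{n'}(R)$ truncated to $[-1,e^{C_1j}]$. Extend $\mu$ by constants outside $[R_0,\bar R]$; it is deterministic and nondecreasing. For an integer $A\ge1$, partition the line into cells of length $e^{-Aj}$. Call a cell \emph{steep} if, for some group of level $j$, $\mu$ increases by more than $1/j$ over that cell and its two neighbors.

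By monotonicity, each group makes at most $3j(e^{C_1j}+1)$ cells steep. There are thus at most $e^{C_2j}$ steep cells of level $j$, with $C_2$ independent of $A$. Let $\mathcal E_A$ be the set of points lying in steep cells at infinitely many levels. Since $\sum_je^{C_2j}e^{-Aj\zeta}<\infty$ for $\zeta>C_2/A$, its Hausdorff dimension is at most $C_2/A$. Therefore $\bigcap_A\mathcal E_A$ has dimension zero.

If $R\notin\mathcal E_A$, then for all large $n$ the function $\mu$ of its group satisfies
\[
\mu(R+e^{-A\kappa_n})-\mu(R-e^{-A\kappa_n})\le1/j .
\]
The corresponding random increment is nonnegative, so it tends to zero in probability by Markov's inequality. The truncation is inactive with high probability, and \eqref{eq:group} concludes the proof.
\end{proof}

\subsection{Limit theorems}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\mathcal E$ be the union, over integers $\bar R>R_0$, of the exceptional sets of Lemma~\ref{l:flat}. Fix $R\in(R_0,\infty)\setminus\mathcal E$, and take $\bar R=\lfloor R\rfloor+1$ and $A$ as in that lemma. By monotonicity we may enlarge $A$ so that $A\ge\bar R$ and $U_n\le e^{A\kappa}$. Put $\gamma_n=e^{-A\kappa}$, take $A_0$ from Proposition~\ref{p:comp}, and write $g=\hat f_n-f_0$. For a sequence with $k_n\kappa=o(\log n)$, let
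\[
\mathcal Q_n=\{h\in\cP_{k_n}:\ |h|_1\le n^{1/10}\}.
\]

\emph{Step 1: polynomial perturbations cannot improve the fit.}
By Proposition~\ref{p:comp}, each function in the definition of $M_n(R-\gamma_n)$ is within $n^{-2}$ of some $f_\theta$ with $\theta\in\Theta_n$. This holds simultaneously for all widths satisfying \eqref{eq:width}. So \eqref{eq:mle} and \eqref{eq:lip} give
\[
\Lambda_n(\hat f_n)\ge M_n(R-\gamma_n)-o_P(1)\ge-o_P(1).
\]
By Lemma~\ref{l:rate}, $\|\hat f_n\|_\infty\le U_n-1$ with high probability, and
\begin{equation}\label{eq:rate}
n\|g\|_2^2=O_P\big(e^{C\omega_n}(\log n)^d\big).
\end{equation}
For $h\in\mathcal Q_n$, Proposition~\ref{p:poly} and \eqref{eq:sum} put $\hat f_n+h/\sqrt n$ within $n^{-2}$ of an element of $\cF_n((R+\gamma_n)\rho_n)$. That element is bounded by $U_n$. Lemma~\ref{l:flat} now yields
\begin{equation}\label{eq:key}
\sup_{h\in\mathcal Q_n}\Lambda_n(\hat f_n+h/\sqrt n)-\Lambda_n(\hat f_n)\le M_n(R+\gamma_n)-M_n(R-\gamma_n)+o_P(1)=o_P(1).
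\end{equation}

\emph{Step 2: expansion of the likelihood.}
Lemma~\ref{l:max}, applied to $\varphi=G^2|u-f_0(X)|^2$, and \eqref{eq:rate} give
\begin{equation}\label{eq:emp}
P_n[G^2|g|^2]=\tO(n^{-1}).
\end{equation}
Integrate the expansion $\dot l(f_0+v)=\dot l_0+\ddot l_0v+O(U_nG|v|^2)$ along the segment from $v=g$ to $v=g+h/\sqrt n$. This gives
\[
\Lambda_n(\hat f_n+h/\sqrt n)-\Lambda_n(\hat f_n)=S_n(h)+\sqrt nP_n[h^\top\ddot l_0g]+\tfrac12P_n[h^\top\ddot l_0h]+r_n(h),
\]
where, uniformly on $\mathcal Q_n$,
\[
|r_n(h)|\le CU_n\big(\sqrt n\,|h|_1P_n[G|g|^2]+n^{-1/2}|h|_1^3P_nG\big)=\tO(n^{-1/5}).
\]
The space $\cP_{k_n}$ is spanned by $n^{o(1)}$ vector monomials $e$, each bounded by one. Summing over them, Lemma~\ref{l:max} and a variance bound give
\[
\max_e|(P_n-P)[e^\top\ddot l_0g]|=\tO(n^{-1}),\qquad\max_{e,e'}|(P_n-P)[e^\top\ddot l_0e']|=\tO(n^{-1/2}).
\]
Replacing $P_n$ by $P$ in the two Hessian terms therefore costs $\tO(n^{-3/10})$. Hence, uniformly on $\mathcal Q_n$,
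\[
\Lambda_n(\hat f_n+h/\sqrt n)-\Lambda_n(\hat f_n)=-\Delta_n(h)-\tfrac12\|h\|_I^2+o_P(1).
\]
Apply this and \eqref{eq:key} to $\pm th$, where $\|h\|_I\le1$ and $t\in(0,1]$ is fixed. We obtain $|\Delta_n(h)|\le t/2+o_P(1)$, uniformly in $h$. Since $t$ is arbitrary,
\begin{equation}\label{eq:polyclt}
\sup\{|\Delta_n(h)|:\ h\in\mathcal Q_n,\ \|h\|_I\le1\}=o_P(1).
\end{equation}

\emph{Step 3: general directions.}
Expansion in Chebyshev polynomials shows that $|h|_1\le C^{k}\|h\|_\infty$ on $\cP_k$, for $k\ge1$. As $k_n=o(\log n)$, \eqref{eq:polyclt} gives $\Delta_n=o_P(1)$ uniformly over the elements of $\cP_{k_n}$ bounded by any fixed constant. For such an element $h_n$,
\begin{equation}\label{eq:split}
|\Delta_n(h)|\le o_P(1)+C\sqrt n\,\|g\|_2\,\|h-h_n\|_\infty+|S_n(h-h_n)|.
\end{equation}
The scores of a vehicle are martingale differences. So $S_n$ is a normalized sum of $N$ centered i.i.d.\ terms, with covariance $\langle\cdot,\cdot\rangle_I$.

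For (a), take $k_n=\lceil\sqrt{\log n}\rceil$, so that $k_n\kappa=o(\log n)$ and $\kappa=o(k_n)$. Truncating the Chebyshev series of $h$ gives $\|h-h_n\|_\infty\le Ce^{-ck_n}$. By \eqref{eq:rate}, the right side of \eqref{eq:split} is $o_P(1)$. The classical CLT applies to $S_n(h)$.

For (b), take $k_n=\lfloor\log n/(\log\log n)^2\rfloor$. Decreasing $s$ slightly, we may assume that it is not an integer. Extend $h\in\cH^s$ to $[-2,2]^d$ with bounded $C^s$ norm, and substitute $x_i=2\cos\phi_i$. Convolution with the product de la Vall\'ee Poussin kernel of order $\lfloor k_n/(2d)\rfloor$ gives a polynomial $h_n\in\cP_{k_n}$. Jackson's theorem yields $\|h-h_n\|_\infty\le Ck_n^{-s}$. Moreover $h_n\in C\cH^s$, because the kernel has bounded $L^1$ norm and the substitution has a smooth inverse over $\mathcal X$.

By \eqref{eq:rate}, the middle term of \eqref{eq:split} is
\[
O_P\big(e^{C\omega_n}(\log n)^{d/2-s}(\log\log n)^{2s}\big),
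\]
with $C$ independent of $s$. This is $o_P(1)$ in both cases of (b).

Finally, the contribution of one vehicle to $S_n(h)$ is Lipschitz in $h$ for the supremum norm, with a square integrable constant. The $\epsilon$-entropy of $\cH^s$ in that norm is $O(\epsilon^{-d/s})$. As $s>d/2$, the bracketing integral is finite and the class is Donsker \cite[Theorems 2.7.1, 2.7.11 and 2.5.6]{VW}. Thus $S_n$ converges to $\mathbb G$ on every multiple of $\cH^s$. Asymptotic equicontinuity then makes the last term of \eqref{eq:split} uniformly $o_P(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:weights}]
Put $\hat\Gamma=\dot l(\hat f_n)\dot l(\hat f_n)^\top$ and $\Gamma=\dot l_0\dot l_0^\top$. By Lemma~\ref{l:lik}, $|\hat\Gamma|\le CU_n^2G^2$ and $|\hat\Gamma-\Gamma|\le CU_n^2G^2|g|$. So \eqref{eq:emp} shows that $\|g\|_n$ and $P_n|\hat\Gamma-\Gamma|$ are both $\tO(n^{-1/2})$.

The uniform law of large numbers now gives $\|f_\theta-f_0\|_n\to\|f_\theta-f_0\|_I$ in probability, uniformly on $\Theta^0$. Since $\|f_{\tilde\theta_n}-f_0\|_n\le2\|g\|_n$, the estimator $\tilde\theta_n$ is consistent.

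Let $\dot f$ be the Jacobian of $\theta\mapsto f_\theta$ at $\theta_0$. Then $I(\theta_0)=P[\dot f^\top\Gamma\dot f]$, and $P_n[\dot f^\top\hat\Gamma\dot f]=I(\theta_0)+\tO(n^{-1/2})$. Taylor's formula gives $\|f_{\tilde\theta_n}-f_0\|_n\ge c|\tilde\theta_n-\theta_0|$ with high probability. Hence $\tilde\theta_n-\theta_0=\tO(n^{-1/2})$. Expanding the first-order condition for $\tilde\theta_n$, and using \eqref{eq:emp} and Lemma~\ref{l:max}, we find
\[
I(\theta_0)(\tilde\theta_n-\theta_0)=P_n[\dot f^\top\Gamma g]+\tO(n^{-1})=\int\dot f^\top I\,g\,dP_X+\tO(n^{-1}).
\]
The columns of $\dot f$ are analytic. By Theorem~\ref{t:main}(a), $\sqrt n$ times the right side equals $\sqrt nP_n[\dot f^\top\dot l_0]+o_P(1)$, which converges in law to $\mathcal N(0,I(\theta_0))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:surv}]
The first two derivatives of $u\mapsto p(t|u)$ are bounded. Lemma~\ref{l:max} and Taylor's formula give
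\[
P_n[p(t|\hat f_n(X))-p(t|f_0(X))]=\langle g,h_t\rangle_I+\tO(n^{-1}),
\]
and Theorem~\ref{t:main} yields the expansion. For $J=1$, the influence function is a gradient of $\bar p$. It is also the sum of a score for $P_X$ and a score for $f_0$, so it is the efficient gradient.

Under the last hypothesis, with $Y\le y_1$, the matrix $I(x)$ is the value at $u=f_0(x)$ of
\[
\int_0^{y_1}\nabla_u\log\alpha_u(v)\,\nabla_u\log\alpha_u(v)^\top\,\alpha_u(v)\,p(v|u)\,P(Y\ge v)\,dv .
\]
In a complex neighborhood of any real $u$, the integrand is holomorphic and dominated by $C(1+\log^2v)v^{\beta_{\min}-1}$. The integral is thus analytic in $u$. Since $I(x)$ is invertible, $h_t$ is analytic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
The upper bound is \eqref{eq:rate}. For the lower bound, take $k_n=\lfloor\log n/(\log\log n)^2\rfloor$. Expansion in the Legendre polynomials of the given cube shows that $|h|_1\le C^{k_n}\|h\|_I$ on $\cP_{k_n}$. Let $e_1,\dots,e_q$ be an orthonormal basis of $\cP_{k_n}$ for $\langle\cdot,\cdot\rangle_I$, so that $q\asymp k_n^d$. By \eqref{eq:polyclt}, $\sum_i\Delta_n(e_i)^2=o_P(1)$. Bessel's inequality then gives
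\[
\sqrt n\,\|g\|_I\ge\Big(\sum_iS_n(e_i)^2\Big)^{1/2}-o_P(1).
\]
Write $(S_n(e_i))_{i\le q}=N^{-1/2}\sum_{j\le N}\xi_j$. The vectors $\xi_j$ are i.i.d.\ and centered, with identity covariance and $\E|\xi_1|^4=n^{o(1)}$. The sum of squares therefore has mean $q$ and variance at most $2q+\E|\xi_1|^4/N$. It exceeds $q/2$ with high probability, which proves the lower bound.

Now let $s\le d/2$. Place $m^d$ smooth bumps $h_i$, with disjoint supports, height $cm^{-s}$ and width of order $1/m$, in the given cube. For $c$ small, every sum $\sum_i\pm h_i$ lies in $\cH^s$, and its $\|\cdot\|_I$ norm is $O(m^{-s})$. The variables $\mathbb G(h_i)$ are independent, with standard deviations at least $c'm^{-s-d/2}$. So
\[
\max_\pm\mathbb G\Big(\sum_i\pm h_i\Big)=\sum_i|\mathbb G(h_i)|
\]
stays bounded away from zero in probability as $m\to\infty$. A tight Gaussian element of $\ell^\infty(\cH^s)$ has uniformly continuous paths for its intrinsic semimetric \cite[Example 1.5.10]{VW}. Hence $\mathbb G$ has no tight version on $\cH^s$.
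\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pen}]
Take $\bar R=\lfloor R\rfloor+1\le2R$, so that $B^4D=o(\lambda_n)$ and $\lambda_n=e^{O(\kappa)}$. Choose $A\ge\bar R$ such that $U_n\le e^{A\kappa}$ and $\lambda_n\gamma_n\to0$, where $\gamma_n=e^{-A\kappa}$. Take $A_0$ from Proposition~\ref{p:comp}. Comparing $\hat\theta_n$ with a compression of $f_n^0$ gives
\[
\Lambda_n(\hat f_n)-\lambda_n\|\hat\theta_n\|_*/\rho_n\ge-\lambda_nR_0-o_P(1).
\]
Apply Lemma~\ref{l:rate} with $x_n=\lambda_nR_0+1$. It gives $\|\hat f_n\|_\infty\le U_n-1$ with high probability, and \eqref{eq:rate} with an additional factor $\log\log n$. It also gives $\Lambda_n(\hat f_n)\le o_P(\lambda_n)$, so that $\|\hat\theta_n\|_*/\rho_n\le R_0+o_P(1)$.

Let $h\in\mathcal Q_n$. By Propositions~\ref{p:comp} and \ref{p:poly}, $\hat f_n+h/\sqrt n$ is within $2n^{-2}$ of a network with the prescribed widths and norm at most $\|\hat\theta_n\|_*+2\gamma_n$. With high probability, all these networks belong to $\Theta_n$. The left side of \eqref{eq:key} is therefore at most $2\lambda_n\gamma_n+o_P(1)=o_P(1)$. Steps 2 and 3 of the proof of Theorem~\ref{t:main}, and the proofs of both corollaries, are unaffected by the factor $\log\log n$.
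\end{proof}

\end{document}
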